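# On the controller order required for noise-robust prescribed-time control of integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying feedback can bring a chain of $n\ge2$ integrators to the origin at a prescribed time, for every initial condition and every bounded matched disturbance, with no bound known. Under static laws of this kind, arbitrarily small measurement noise can make the state diverge. This note determines how many controller states are needed to prevent this, when the full state is measured and the controller is a locally Lipschitz, forward complete differential equation. The least order that keeps the plant state bounded under bounded noise is $\min\{2,n-1\}$. On bounded sets of initial conditions and disturbances, two states give a Hölder noise estimate with any chosen exponent below one. The least order that gives a linear estimate is $n-1$. No order keeps the control input bounded under all small noises.

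## 1 Introduction

Controllers whose time-varying gains (TVGs) tend to infinity at a time $T$ can regulate an integrator chain exactly at $T$. Song et al. (2017) showed that this remains true under any bounded matched disturbance, without knowledge of its bound. Aldana-López et al. (2023) exposed the price. Such a closed loop has an *absolute deadline*: its solutions converge at $T$ from every state and every earlier time. For $n\ge2$, any static feedback with this property diverges under some arbitrarily small measurement noise. Switching the feedback off before $T$ prevents divergence but loses exact convergence.

Other work on noise restricts either the noise or the objective. Steeves and Krstic (2022) impose a structural condition on the measurement disturbance. Li and Krstic (2024) treat multiplicative noise that vanishes at $T$. Chitour et al. (2020) obtain input-to-state estimates under noise by giving up TVGs, and with them the exact rejection of disturbances of unknown bound. Further known limitations concern sampling (Haimovich et al., 2022) and the growth of the gains (Shakouri, 2022; Abdel Aal et al., 2026).

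The divergence theorem concerns feedback without memory. In asymptotic stabilization, an internal model of the plant is known to help against measurement errors (Ledyaev and Sontag, 1997). This suggests a question that does not appear to have been studied: *how many states must a controller have to keep exact prescribed-time disturbance rejection and avoid divergence?*

This note answers the question for locally Lipschitz, forward complete controllers that measure the full state. There are two thresholds. First, the divergence theorem extends to every controller with one state if $n\ge3$, whereas two states prevent divergence for every $n$. Second, making the effect of the noise proportional to its amplitude takes exactly $n-1$ states. Linear controllers need $n-1$ states even to avoid divergence. The main contributions are the two lower bounds, which are topological, and the two-state controller. The matching controller of order $n-1$ is elementary.

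**Notation:** $\|\cdot\|$ is the maximum norm of a vector, or the induced matrix norm. Signals are Lebesgue measurable, and $\|\eta\|_\infty=\sup_t\|\eta(t)\|$. The unit vectors of $\mathbb R^n$ are $b_1,\dots,b_n$, and $A$ is the shift matrix, $Ax=(x_2,\dots,x_n,0)^T$. We write $\tau=T-t$ and $\operatorname{sat}_L(a)=\max\{-L,\min\{a,L\}\}$.

## 2 Preliminaries and definitions

Fix $n\ge2$ and $T>0$. The plant is
$$\dot x=Ax+b_n(u+d),\qquad y=x+\eta,\qquad x(0)=x_0,\tag{1}$$
on $[0,T)$, with bounded disturbance $d$ and bounded noise $\eta$.

**Definition 1 (Controller).** A *controller of order* $m\ge0$ is a system
$$\dot z=g(t,z,y),\qquad z(0)=\zeta(y(0)),\qquad u=v(t,z,y),\tag{2}$$
with $z\in\mathbb R^m$ and the following properties. The maps $\zeta,g,v$ are continuous. The maps $g,v$ are Lipschitz in $(z,y)$ on compact subsets of $[0,T)\times\mathbb R^m\times\mathbb R^n$. The $z$-equation is forward complete: for bounded $y$, none of its solutions escapes before $T$. The controller is *linear* if $\zeta$ is linear and $g,v$ are linear in $(z,y)$.

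The growth of $g$ and $v$ as $t\to T$ is unrestricted. Order zero means static feedback, and the order can always be raised by adding idle states.

The closed loop has a unique maximal Carathéodory solution, whose plant component is denoted by $x(t;x_0,d,\eta)$. The solution *diverges* if $x$ is unbounded on its interval of existence. By forward completeness, a solution that ceases to exist before $T$ diverges.

**Definition 2 (Exactness).** A controller is *exact* if, for every $x_0$ and every bounded $d$, the solution with $\eta=0$ exists on $[0,T)$ and satisfies $\lim_{t\to T^-}x(t)=0$.

**Definition 3 (Noise sensitivity).** For an exact controller, $R\in(0,\infty]$ and $\bar\eta>0$, let
$$S_R(\bar\eta)=\sup\|x(t;x_0,d,\eta)-x(t;x_0,d,0)\|.$$
The supremum is over $\|x_0\|\le R$, bounded $d$ with $\|d\|_\infty\le R$, $\|\eta\|_\infty\le\bar\eta$, and all $t$ at which the solutions exist.

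The requirement $S_R(\bar\eta)\to0$ as $\bar\eta\to0$ is the analogue for controllers of robustness in the sense of Levant (1998). One always has $S_R(\bar\eta)\ge\bar\eta$, since the constant noise $\bar\eta b_1$ moves the limit of $x$ to $-\bar\eta b_1$. A linear estimate is therefore the best one can ask for.

**Proposition 1.** *An exact controller of order zero induces an absolute deadline. That is, for every bounded $d$, every $s\in[0,T)$ and every value of $x(s)$, the noise-free solution on $[s,T)$ tends to zero at $T$.*

A standard family of exact static laws is obtained by scaling (see Chitour et al., 2020). Let
$$W(t)=\operatorname{diag}(\tau^{1-n},\dots,\tau^{-1},1),\qquad N=\operatorname{diag}(n-1,\dots,1,0).$$
The pair $(A+N,b_n)$ is controllable. Hence, for every $\rho>0$, there are $k\in\mathbb R^n$ and $c\ge1$ such that
$$M=A+N-b_nk^T\quad\text{satisfies}\quad\|e^{Ms}\|\le ce^{-\rho s}\quad\text{for all }s\ge0.\tag{3}$$
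The corresponding static law is
$$u=-k^TW(t)y/\tau.\tag{4}$$

## 3 Controller order and robustness

### 3.1 Limitations of low-order controllers

The first theorem describes what happens below each threshold. All proofs are in the Appendix.

**Theorem 1.** *Let $n\ge2$ and consider an exact controller of order $m$.*

**i)** *If $m<\min\{2,n-1\}$, then for every $x_0$, every bounded $d$ and every $\bar\eta>0$, there is a noise with $\|\eta\|_\infty\le\bar\eta$ for which the solution diverges.*

**ii)** *If $m<n-1$, then $S_\infty(\bar\eta)=\infty$ for every $\bar\eta>0$, and*
$$\lim_{\bar\eta\to0^+}S_R(\bar\eta)/\bar\eta=\infty\quad\text{for every }R>0.$$

**iii)** *If $m<n-1$ and the controller is linear, then for every $\bar\eta>0$ there is a single noise with $\|\eta\|_\infty\le\bar\eta$ for which the solution diverges for all $x_0$ and all bounded $d$.*

**Remark 1.** For $m=0$, item i) follows from Proposition 1 and Theorem 1-i) of Aldana-López et al. (2023). Their argument does not cover $m=1$, because exactness then forces convergence only from those pairs $(x,z)$ that a disturbance can produce. The proof shows that small perturbations can place $(x,z)$ exactly on such a pair, arbitrarily close to $T$, while $(x_1,x_2)$ stays away from zero.

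### 3.2 Controllers attaining the bounds

Let $k,c,\rho$ satisfy (3). The first controller is linear and has order $n-1$:
$$\begin{aligned}
&\dot z_i=z_{i+1}\ \ (i<n-1),\qquad \dot z_{n-1}=y_n,\qquad z_i(0)=y_i(0),\\
&u=-k^TW(t)\,(z_1,\dots,z_{n-1},y_n)^T/\tau.
\end{aligned}\tag{5}$$
This is (4) combined with dead reckoning. It is close in spirit to Steeves and Krstic (2022), in that it gives the measurement error a structure which the feedback tolerates.

For the second controller, take $q\ge1$ and choose (3) with $\rho>q$. Put
$$\alpha(t,y)=\sum_{i<n}k_i\tau^{i-n}y_i,\qquad \kappa=c\sum_{i<n}|k_i|,\qquad \mu(t)=\tau^{-q}+\frac q\tau.$$
The controller has order two for every $n$:
$$\begin{aligned}
\dot z_1&=u_0, & z_1(0)&=y_n(0),\\
\dot z_2&=\big(-\rho z_2+|y_n-z_1|\big)/\tau, & z_2(0)&=\|W(0)y(0)\|,\\
u&=u_0-\mu(t)(y_n-z_1),
\end{aligned}\tag{6}$$
where
$$u_0=-\big(k_nz_1+\operatorname{sat}_L(\alpha(t,y))\big)/\tau,\qquad L=\kappa|z_2|+\tau^q.$$

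**Theorem 2.** *Let $n\ge2$. Controllers (5) and (6) are exact, and all their closed-loop solutions exist on $[0,T)$. The following hold with a constant $C$ that depends only on $n$, $T$ and the design parameters.*

**i)** *Controller (5) satisfies $S_\infty(\bar\eta)\le C\bar\eta$. Without noise, it produces the same $x$ and $u$ as (4), for every $x_0$ and $d$.*

**ii)** *Controller (6) satisfies, for all finite $R>0$ and all $\bar\eta>0$,*
$$S_R(\bar\eta)\le C\big((1+R)\bar\eta^{\theta}+\bar\eta\big),\qquad \theta=\frac q{q+n-1}.$$
*Without noise, $|u|\le C\max\{\|x_0\|,\|d\|_\infty\}$.*

**Remark 2.** Since $\theta\to1$ as $q\to\infty$, the two theorems give the following classification of exact controllers.

| Order | Best attainable effect of noise on the plant state |
|---|---|
| $m<\min\{2,n-1\}$ | Divergence cannot be prevented |
| $2\le m\le n-2$ | $O(\bar\eta^\theta)$ for any chosen $\theta<1$, on bounded sets of $(x_0,d)$, but not $O(\bar\eta)$ |
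| $m\ge n-1$ | $O(\bar\eta)$, uniformly in $(x_0,d)$ |

The middle row occurs for $n\ge4$ and is attained only by nonlinear controllers.

**Remark 3.** In (6), $y_n-z_1$ is an integral sliding variable (Utkin and Shi, 1996). It registers the disturbance without amplifying the noise. From it, the norm estimator $z_2$ (cf. Sontag and Wang, 1997) computes a level that $\alpha$ cannot exceed in the absence of noise, and $\alpha$ is clipped just above that level. Saturation is a classical remedy for peaking (Esfandiari and Khalil, 1992), and dynamic saturation levels have been used against outliers (Alessandri and Zaccarian, 2018).

## 4 Discussion

Aldana-López et al. (2023) trace divergence to unbounded gains and to the lack of uniform Lyapunov stability. Controller (5) keeps both features, since its noise-free closed loop coincides with that of (4) on the invariant subspace $z=(x_1,\dots,x_{n-1})$. For dynamic feedback, these two features therefore do not imply divergence.

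What (5) gives up is convergence from arbitrary states $(x,z)$. A mismatch between $z$ and $(x_1,\dots,x_{n-1})$ is never corrected. Disturbances cannot create such a mismatch, and noise creates only one of order $\bar\eta$.

Theorem 2 concerns the plant state. For the input, a limitation remains at every order.

**Proposition 2.** *For every exact controller, every $x_0$, every bounded $d$ and every $\bar\eta>0$, there is a continuous noise with $\|\eta\|_\infty\le\bar\eta$ for which $u$ is unbounded on $[0,T)$.*

The lower bounds rely on Definition 1. They make no claim about discontinuous, hybrid or delay controllers.

## 5 Illustrative example

Take $n=2$, $T=1$ and $k=(6,4)^T$, so that $M$ has eigenvalues $-1$ and $-2$. Then (4) is the example of Aldana-López et al. (2023). They show that the noise $\eta=(\bar\eta\sqrt\tau,0)^T$ adds to $x_2$ the divergent term $4\bar\eta/(5\sqrt\tau)$.

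Controller (5) reads
$$\dot z=y_2,\qquad z(0)=y_1(0),\qquad u=-6z/\tau^2-4y_2/\tau.$$
Under the same noise, the deviation from the noise-free solution is
$$\Delta x_1=\bar\eta(3\tau^2-2\tau^3-1),\qquad \Delta x_2=-6\bar\eta\tau(1-\tau),$$
for every $x_0$ and $d$. Its norm never exceeds $3\bar\eta/2$.

The worst case over all noises can also be computed. By (A.4) below, the largest value of $|\Delta x_2(t)|/\bar\eta$ is $6\tau(1-\tau)$ plus the total variation of $r\mapsto3r^2-2r$ on $[\tau,1]$. This sum is maximal at $\tau=4/9$, where it equals $25/9$. Since $|\Delta x_1|\le\sup|\Delta x_2|$, one controller state reduces $S_\infty(\bar\eta)$ from $\infty$ to $25\bar\eta/9$.

## 6 Conclusion

For a fully measured chain of $n\ge2$ integrators and the controllers of Definition 1, exact prescribed-time rejection of all bounded matched disturbances is compatible with a bounded state under noise precisely from order $\min\{2,n-1\}$ on. A linear noise estimate is attainable precisely from order $n-1$ on. The corresponding thresholds for plants with an uncertain input gain or with several inputs remain to be determined.

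## A Appendix

### A.1 Auxiliary facts and proof of Proposition 1

Call an $\mathbb R^n$-valued signal $p$ *consistent* if it is locally Lipschitz and $\dot p_i=p_{i+1}$ for $i<n$. The plant component of any solution is consistent. Let $\mathcal G_s$ be the set of values $(x(s),z(s))$ of noise-free solutions, over all $x_0$ and all bounded $d$.

**Lemma 1.** *Consider an exact controller, and let $0\le t_0\le s<T$.*

**a)** *If $(x,z)$ is a solution for $(d,\eta)$ and $p$ is consistent, then $(x+p,z)$ is a solution for $(d+\dot p_n,\eta-p)$, with the same $y$ and $u$.*

**b)** *Let $p$ be consistent and $\dot z=g(t,z,p)$ on $[t_0,s]$. If $(p(t_0),z(t_0))\in\mathcal G_{t_0}$, then $(p(s),z(s))\in\mathcal G_s$.*

**c)** *A noise-free solution that starts in $\mathcal G_s$ at time $s$, with bounded $d$, lies in $\mathcal G_t$ for all $t\in[s,T)$ and satisfies $x(t)\to0$. If $T-s\le1$, then*
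$$\sup_{t\in[s,T)}|x_n(t)|\ge\frac{\max_{i<n}|x_i(s)|}{T-s}.$$

*Proof.* Item a) follows by substitution. For b), use on $[t_0,s]$ the bounded disturbance $\dot p_n-v(t,z,p)$.

For c), concatenating disturbances shows that the solution is the tail of a noise-free solution started at time zero. Hence it stays in $\mathcal G_t$ and $x\to0$. Integrating backward from $T$ gives $\sup|x_i|\le(T-s)\sup|x_{i+1}|$ on $[s,T)$ for $i<n$, and the inequality follows. ∎

If $m=0$, then $\mathcal G_0=\mathbb R^n$. Item b) with $p(t)=e^{A(t-s)}\xi$, for arbitrary $\xi$, gives $\mathcal G_s=\mathbb R^n$. Proposition 1 now follows from c). ∎

### A.2 Proof of Theorem 1

Item i) rests on the following lemma. Its essential point is that $r$ does not depend on $s$.

**Lemma 2.** *Consider an exact controller of order $m<\min\{2,n-1\}$. Fix a bounded $d$, a number $\varepsilon>0$, a time $t_0\in(0,T)$ and a state in $\mathcal G_{t_0}$. Suppose that the solution $(x^\eta,z^\eta)$ starting from this state exists on $[t_0,T)$ for every noise bounded by $\varepsilon$.*

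*Then there is $r>0$ with the following property. For every $s<T$ close enough to $T$, there are a noise $\eta$ and a consistent $p$ such that $p(t_0)=0$, the signals $\eta,p,\dot p_n$ are bounded by $\varepsilon$, and*
$$(x^\eta(s)+p(s),z^\eta(s))\in\mathcal G_s,\qquad \max_{i<n}|x_i^\eta(s)+p_i(s)|\ge r.$$

*Proof.* Suppose first that $m=1$, so that $n\ge3$. For consistent $p$ with $p(t_0)=0$, let $z^{\eta,p}$ solve
$$\dot z=g(t,z,x^\eta+p),\qquad z(t_0)=z^\eta(t_0).$$
It exists on $[t_0,T)$ by forward completeness. Define the scalar gap $\Gamma^{\eta,p}=z^\eta-z^{\eta,p}$. By Lemma 1-b),
$$\Gamma^{\eta,p}(s)=0\quad\Longrightarrow\quad(x^\eta(s)+p(s),z^\eta(s))\in\mathcal G_s.\tag{A.1}$$
We construct one noise that makes the gap nonnegative for a whole circle of signals $p$, and another that makes it nonpositive. We then interpolate between them.

*Step 1: opening a gap.* Let $(x^0,z^0)$ be the solution for $\eta=0$, and consider the condition
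$$g(t,z^0(t),x^0(t)+\nu)\le g(t,z^0(t),x^0(t))\quad\text{for all }t\in[t_0,T),\ \|\nu\|\le\varepsilon.\tag{A.2}$$
If it holds, set $\eta^+=0$. The scalar comparison principle then gives $\Gamma^{\eta^+,p}\ge0$ for every $p$ bounded by $\varepsilon$.

If (A.2) fails at $(t',\nu)$, let $\eta=\nu$ on $[t',t'')$ and $\eta=0$ elsewhere. The gap $\Gamma^{\eta,0}$ vanishes at $t'$ and has a positive right derivative there. It is thus positive at $t''$, if $t''$ is close enough to $t'$. It stays positive afterward, because $z^\eta$ and $z^{\eta,0}$ then solve the same scalar equation.

Carry out the same construction with the inequality in (A.2) reversed. This yields either $\eta^-=0$ with all gaps nonpositive, or a noise for which $\Gamma^{\eta,0}$ is eventually negative. Fix $t_1\in(t_0,T)$ later than the times $t''$ used, of which there are at most two.

Choose smooth functions $\psi_1,\psi_2$ on $[t_0,T]$ that vanish on $[t_0,t_1]$ and equal $1$ and $t-T$, respectively, near $T$. For $\varphi\in\mathbb R$, put
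$$p_\varphi=2r\,(\psi,\dot\psi,\dots,\psi^{(n-1)})^T,\qquad \psi=\psi_1\cos\varphi+\psi_2\sin\varphi.$$
Take $r>0$ so small that $p_\varphi$ and $\dot p_{\varphi,n}$ are bounded by $\varepsilon$ for all $\varphi$. Note that $p_{\varphi+\pi}=-p_\varphi$. For all $s$ close enough to $T$,
$$\max\{|p_{\varphi,1}(s)|,|p_{\varphi,2}(s)|\}\ge r\quad\text{for all }\varphi.\tag{A.3}$$

*Step 2: keeping the gap open.* Suppose that (A.2) fails. Keep the noise of Step 1 up to $t_1$, and redefine it afterward using
$$\Gamma(t)=\min_\varphi\Gamma^{\eta,p_\varphi}(t),\qquad D(t)=\max_{\|\nu\|\le\varepsilon}g(t,z^\eta,x^\eta+\nu)-g(t,z^\eta,x^\eta+\eta).$$
Since $p_\varphi=0$ up to $t_1$, we have $\Gamma(t_1)>0$.

Given $t_j$ with $\Gamma(t_j)>0$, set $\eta$ equal to a maximizing $\nu$ at $t_j$, so that $D(t_j)=0$. Hold this value until the first time $t_{j+1}>t_j$ at which $D$ reaches $\Gamma$, or until $T$ if there is no such time. On this interval $0\le D\le\Gamma$. Since $\|p_\varphi\|\le\varepsilon$, for every $\varphi$ we have
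$$\dot\Gamma^{\eta,p_\varphi}\ge g(t,z^\eta,x^\eta+p_\varphi)-D-g(t,z^{\eta,p_\varphi},x^\eta+p_\varphi)\ge-(1+\Lambda)\Gamma^{\eta,p_\varphi}.$$
Here, on any compact time interval, $\Lambda$ is a Lipschitz constant of $g$ on a compact set containing all the arguments. Such a set exists because $z^{\eta,p_\varphi}(t)$ is continuous in $(t,\varphi)$ and periodic in $\varphi$. Hence $\Gamma(t_{j+1})>0$, and the construction continues.

The times $t_j$ cannot accumulate at some $t^*<T$. If they did, extend the noise by zero from $t^*$ on. By hypothesis, the solution exists on $[t_0,t^*]$. A single $\Lambda$ then serves on $[t_1,t^*)$, so $\Gamma\ge\gamma$ there for some $\gamma>0$. Thus $D$ would rise from $0$ to at least $\gamma$ on intervals whose lengths tend to zero. This contradicts the uniform continuity of $(t,\nu)\mapsto g(t,z^\eta(t),x^\eta(t)+\nu)$ for $t\in[t_1,t^*]$ and $\|\nu\|\le\varepsilon$.

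Call the resulting noise $\eta^+$. If the reversed form of (A.2) fails, construct $\eta^-$ symmetrically, using minimizers of $g$. In all cases,
$$\Gamma^{\eta^-,p_\varphi}(s)\le0\le\Gamma^{\eta^+,p_\varphi}(s)\quad\text{for all }\varphi\text{ and all }s\in[t_1,T).$$

*Step 3: closing two opposite gaps at once.* Fix $s\in[t_1,T)$ for which (A.3) holds. For $\lambda\in[0,1]$, put
$$\eta_\lambda=(1-\lambda)\eta^-+\lambda\eta^+,\qquad F(\lambda,\varphi)=\Gamma^{\eta_\lambda,p_\varphi}(s).$$
Each $\eta_\lambda$ is bounded by $\varepsilon$, so $F$ is well defined and continuous. On $[0,1]\times[0,\pi]$, define
$$\Psi(\lambda,\varphi)=F(\lambda,\varphi)+F(\lambda,\varphi+\pi)+\mathrm i\,\big(F(\lambda,\varphi)-F(\lambda,\varphi+\pi)\big).$$

Suppose that $\Psi$ has no zero. It then has a continuous argument $\vartheta$ on this rectangle. Since $\Psi(\lambda,\pi)=\overline{\Psi(\lambda,0)}$, the sum $\vartheta(\lambda,0)+\vartheta(\lambda,\pi)$ lies in $2\pi\mathbb Z$, and hence does not depend on $\lambda$.

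For $\lambda=1$ we have $\operatorname{Re}\Psi\ge0$. So $\vartheta(1,\cdot)$ stays within $\pi/2$ of one even multiple of $\pi$, and the sum lies in $4\pi\mathbb Z$. For $\lambda=0$ we have $\operatorname{Re}\Psi\le0$. So $\vartheta(0,\cdot)$ stays within $\pi/2$ of one odd multiple of $\pi$, and the sum lies in $2\pi+4\pi\mathbb Z$. This is a contradiction.

Consequently $F(\lambda,\varphi)=F(\lambda,\varphi+\pi)=0$ for some $(\lambda,\varphi)$. With $\eta=\eta_\lambda$, (A.1) shows that both points $(x^\eta(s)\pm p_\varphi(s),z^\eta(s))$ lie in $\mathcal G_s$. By (A.3), one of them has a first or second component of modulus at least $r$. Since $n\ge3$, this proves the lemma for $m=1$.

If $m=0$, then $\mathcal G_s=\mathbb R^n$. Define $r$ and $p_\varphi$ as above, with any $t_1\in(t_0,T)$. The first component of $p_0$ equals $2r$ near $T$, so $\eta=0$ and one of the signals $\pm p_0$ suffice. ∎

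**Item i):** Let $\varepsilon=\bar\eta/(2+e^T)$. We first produce divergence using an additional disturbance $\tilde d$ bounded by $\varepsilon$ and a noise $\tilde\eta$ bounded by $2\varepsilon$. Set both to zero before $a_1=T/2$.

Suppose that they are defined on $[0,a_j)$ and that the state at $a_j$ lies in $\mathcal G_{a_j}$. If the existence hypothesis of Lemma 2 fails for $t_0=a_j$, then some noise bounded by $\varepsilon$ causes escape before $T$. This is divergence, and the construction ends.

Otherwise, apply Lemma 2 with $s$ such that $T-s\le\min\{1,r/(j+1)\}$. On $[a_j,s)$, set $\tilde d=\dot p_n$ and $\tilde\eta=\eta-p$. By Lemma 1-a), the state at time $s$ is $(x^\eta(s)+p(s),z^\eta(s))\in\mathcal G_s$. Now set $\tilde d$ and $\tilde\eta$ to zero. By Lemma 1-c), there is $a_{j+1}\in(s,T)$ with $|x_n(a_{j+1})|>j$, and the state at that time lies in $\mathcal G_{a_{j+1}}$. Repeating this step gives a divergent solution $(x,z)$ for $(d+\tilde d,\tilde\eta)$.

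It remains to remove $\tilde d$. Let $\dot P=AP+b_n\tilde d$ with $P(0)=0$. Then $P$ is consistent and $\|P\|_\infty\le e^T\varepsilon$. By Lemma 1-a), $(x-P,z)$ is the solution for $x_0$, $d$ and the noise $\tilde\eta+P$. This noise is bounded by $\bar\eta$, and $x-P$ is unbounded.

**Item ii):** Fix $\bar\eta>0$ and $s\in(0,T)$ with $T-s\le1$. Let $r=e^{-T}\bar\eta/2$ and
$$\Sigma=\{\omega\in\mathbb R^n:\omega_n=0,\ \|\omega\|=r\},\qquad p_\omega(t)=e^{A(t-T)}\omega.$$
Each $p_\omega$ is consistent, has last component zero, and is bounded by $\bar\eta/2$.

Let $(x^0,z^0)$ be the noise-free solution for $x_0=0$ and $d=0$. On $[0,s]$, let $z_\omega$ solve (2) with $y=x^0+p_\omega$. Define
$$d_\omega=v(t,z^0,x^0)-v(t,z_\omega,x^0+p_\omega)\ \text{ on }[0,s),\qquad d_\omega=0\ \text{ on }[s,T).$$
The noise-free solution for the data $(p_\omega(0),d_\omega)$ equals $(x^0+p_\omega,z_\omega)$ on $[0,s]$. Its plant component $X_\omega$ tends to zero at $T$, by exactness.

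The Borsuk–Ulam theorem states that a continuous map from the sphere $S^\ell$ to $\mathbb R^m$, with $m\le\ell$, takes equal values at some pair of antipodal points (Matoušek, 2003). Radial projection identifies $\Sigma$ with $S^{n-2}$, the map $\omega\mapsto z_\omega(s)$ is continuous, and $m\le n-2$. Hence $z_\omega(s)=z_{-\omega}(s)$ for some $\omega\in\Sigma$. For $m=0$, any $\omega$ will do.

Consider the data $(x_0,d)=(-p_\omega(0),d_\omega)$ under two noises, both bounded by $\bar\eta$.

- For $\eta=2p_\omega$ on $[0,T)$, Lemma 1-a) shows that the plant state is $X_\omega-2p_\omega$. The closed-loop state at time $s$ is $(X_{-\omega}(s),z_{-\omega}(s))$.
- For $\eta=2p_\omega$ on $[0,s)$ and $\eta=0$ afterward, the state at time $s$ is the same. Since $d_\omega=d_{-\omega}=0$ on $[s,T)$, the plant state there is $X_{-\omega}$.

The difference $\Delta$ of these two plant states is consistent, vanishes at $s$, and tends to $-2\omega$. Integrating from $s$ gives $\sup|\Delta_i|\le(T-s)\sup|\Delta_{i+1}|$ on $[s,T)$ for $i<n$. Thus $\sup|\Delta_n|\ge2r/(T-s)$. One of the two plant states therefore differs from the noise-free one by at least $r/(T-s)$ in the supremum norm. It follows that
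$$\frac{S_R(\bar\eta)}{\bar\eta}\ge\frac{e^{-T}}{2(T-s)}\quad\text{whenever}\quad R\ge\sup_{\omega\in\Sigma}\max\{\|p_\omega(0)\|,\|d_\omega\|_\infty\}.$$

For $R=\infty$, let $s\to T$. For finite $R$ and fixed $s$, the supremum on the right tends to zero with $\bar\eta$, by continuous dependence on $[0,s]$. So the lower bound holds for all small $\bar\eta$. Since $s$ can be arbitrarily close to $T$, the claimed limit follows.

**Item iii):** For a linear controller, all solutions exist on $[0,T)$, and
$$x(t;x_0,d,\eta)-x(t;x_0,d,0)=\mathcal L_t\eta.$$
Here $\mathcal L_t$ is a bounded linear map on the Banach space of bounded measurable noises, independent of $(x_0,d)$. By item ii), $\sup_t\|\mathcal L_t\|=S_\infty(1)=\infty$. The uniform boundedness principle gives $\eta$ with $\sup_t\|\mathcal L_t\eta\|=\infty$, and $\eta$ can be scaled to have norm $\bar\eta$. Noise-free plant states are bounded, so every solution with this noise diverges. ∎

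### A.3 Proof of Theorem 2

On each $[0,s]$ with $s<T$, the right-hand sides of (5) and (6) are globally Lipschitz in $(z,y)$. Hence Definition 1 is satisfied, and all solutions exist on $[0,T)$. Below, $C$ denotes constants as in the theorem, and a superscript $0$ marks the noise-free solution with the same $(x_0,d)$.

The difference $x-x^0$ is consistent and vanishes at time zero, so
$$\|x-x^0\|_\infty\le e^T\|x_n-x_n^0\|_\infty.$$
It therefore suffices to estimate the last component.

We use the identities $\tau\dot W=NW$ and $\tau WA=AW$, and the monotone operator
$$(Kf)(t)=\int_0^t\Big(\frac{T-t}{T-t'}\Big)^{\rho}\frac{f(t')}{T-t'}\,dt'.$$
Direct integration gives $K\tau^\beta\le\tau^\beta/(\rho-\beta)$ for every real $\beta<\rho$. By (3), solutions of $\tau\dot w=Mw+f$ satisfy
$$\|w\|\le c\big((\tau/T)^\rho\|w(0)\|+K\|f\|\big).$$

**Item i):** Let $w=W(z_1,\dots,z_{n-1},x_n)^T$. Then
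$$\tau\dot w=Mw+(b_{n-1}-k_nb_n)\eta_n+\tau b_nd.\tag{A.4}$$
Without noise, $z_i=x_i$ for $i<n$, so (5) reproduces (4). Moreover, $\|w^0\|\le C(\|x_0\|+\|d\|_\infty)\tau^\beta$ with $\beta=\min\{1,\rho\}/2$. Since $W^{-1}$ is bounded, the controller is exact.

The difference $w-w^0$ solves (A.4) without the term in $d$. Its initial value and its input are bounded by $C\bar\eta$. Hence $|x_n-x_n^0|\le\|w-w^0\|\le C\bar\eta$.

**Item ii):** Let $\|x_0\|\le R$, $\|d\|_\infty\le R$ and $\|\eta\|_\infty\le\bar\eta$.

*Step 1: the sliding variable and the level.* Whether or not the saturation is active, $\sigma=x_n-z_1$ obeys
$$\dot\sigma=-\mu(\sigma+\eta_n)+d,\qquad \sigma(0)=-\eta_n(0).$$
The function $E=R\tau^q$ solves $\dot E=-\mu E+R$. By comparison,
$$|\sigma^0|\le R\tau^q,\qquad |\sigma-\sigma^0|\le\bar\eta.\tag{A.5}$$
Furthermore, $z_2=(\tau/T)^\rho\|W(0)y(0)\|+K|\sigma+\eta_n|\ge0$. Therefore
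$$z_2^0\le CR\tau^q,\qquad |z_2-z_2^0|\le C\bar\eta.\tag{A.6}$$
In particular, $\sigma$ and $L$ are determined by $(x_0,d,\eta)$ through equations that do not involve the saturation.

*Step 2: the saturation is inactive at early times.* The vector $w=W(x_1,\dots,x_{n-1},z_1)^T$ solves
$$\tau\dot w=(A+N)w+b_{n-1}\sigma-b_n\Big[k_nw_n+\operatorname{sat}_L\Big(\sum_{i<n}k_iw_i+\alpha(t,\eta)\Big)\Big].\tag{A.7}$$
Let $\bar w$ solve the same initial value problem without saturation:
$$\tau\dot{\bar w}=M\bar w+b_{n-1}\sigma-b_n\alpha(t,\eta),\qquad \bar w(0)=W(0)x_0+b_n\eta_n(0).$$
The formula for $z_2^0$ gives $\|\bar w^0\|\le cz_2^0$. Using (A.5), $|\alpha(t,\eta)|\le C\bar\eta\tau^{1-n}$ and $\tau\le T$, we also obtain
$$\|\bar w-\bar w^0\|\le C\bar\eta\tau^{1-n}.\tag{A.8}$$
Together with (A.6), these bounds yield a constant $C_0>0$, independent of $R$ and $\bar\eta$, such that
$$\Big|\sum_{i<n}k_i\bar w_i+\alpha(t,\eta)\Big|\le\kappa z_2+C_0\bar\eta\tau^{1-n}.$$

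Call $t$ *early* if $\tau^{q+n-1}\ge C_0\bar\eta$. The early times form an initial interval, possibly empty. On it, the right-hand side above is at most $L$. Thus $\bar w$ solves (A.7) there, and $w=\bar w$ by uniqueness.

Without noise we may take $\bar\eta=0$, and all times are early. Hence $\|w^0\|\le CR\tau^q$ and, by (A.5), $\|x^0\|\le CR\tau^q$. This proves exactness. Also, since $q\ge1$, the noise-free input is bounded by $|k^Tw^0|/\tau+\mu|\sigma^0|\le CR$.

With noise, (A.5) and (A.8) give at early times
$$|x_n-x_n^0|\le C\bar\eta\tau^{1-n}\le C\bar\eta^{\,1-\frac{n-1}{q+n-1}}=C\bar\eta^\theta.$$

*Step 3: the remaining times.* By (3), $\operatorname{tr}M\le-n\rho$. Hence $k_n=\operatorname{tr}N-\operatorname{tr}M\ge\rho$. The equation for $z_1$ and (A.6) then give, at all times,
$$|z_1|\le(\tau/T)^\rho|z_1(0)|+KL\le C\big((1+R)\tau^q+\bar\eta\big).$$
If $t$ is not early, then $\tau^q<(C_0\bar\eta)^\theta$, and so
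$$|x_n-x_n^0|\le|z_1|+|\sigma|+|x_n^0|\le C\big((1+R)\bar\eta^\theta+\bar\eta\big).$$
Together with Step 2, this proves the estimate. ∎

### A.4 Proof of Proposition 2

We build a noise-free solution with disturbance $d+\tilde d$. Put $s_0=0$. For $j\ge1$, choose $a_j\in(s_{j-1},T)$ with $(j+1)(T-a_j)\le2^{-j}e^{-T}\bar\eta$, and let $\tilde d=0$ on $[s_{j-1},a_j)$.

If $\tilde d=\pm(j+1)$ were applied on all of $[a_j,T)$, exactness would give
$$\lim_{t\to T^-}\int_{a_j}^tu\,dt'=-x_n(a_j)-\int_{a_j}^Td\,dt'\mp(j+1)(T-a_j).$$
For one of the signs, the right-hand side has modulus at least $(j+1)(T-a_j)$. With that sign, $|u(s_j)|>j$ at some $s_j\in(a_j,T)$. Apply this value of $\tilde d$ on $[a_j,s_j)$ only, and proceed to $j+1$. The noise-free input is continuous, so $u(s_j)$ is unaffected.

The resulting $u$ is unbounded, while $\tilde d$ is locally bounded and $\int_0^T|\tilde d|\,dt\le e^{-T}\bar\eta$. The solution of $\dot P=AP+b_n\tilde d$, $P(0)=0$, is therefore consistent and bounded by $\bar\eta$. The substitution in Lemma 1-a) shows that the disturbance $d$ and the noise $P$ produce the same $u$ from $x_0$. ∎
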